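\documentclass[reqno]{amsart}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

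\title[A short convergence proof in hidden monotone games]
{A short proof of convergence to Nash equilibrium\\ in hidden monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hidden games; preconditioning; stochastic approximation; monotone operators.}

\begin{abstract}
Games between neural networks are often monotone in the networks' outputs, although they are non-convex in the weights.
For such games, Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras introduced preconditioned hidden gradient descent (PHGD) and stated three convergence rates:
$O(\log t/\sqrt t)$ under monotonicity, $O(1/t)$ under strong monotonicity, and a geometric rate when the gradients are also exact.
We derive all three from one application of the fundamental theorem of calculus to the latent step.
The argument needs no Hessians, no auxiliary sequence of iterates, and no moments beyond the second.
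The original proof tacitly assumes a bounded latent space.
For the first rate we assume only a bounded set of latent equilibria, and we show by an example that the printed statement, which assumes neither, is false.
The other two rates need no added hypothesis.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In adversarial training and multi-agent learning, each player adjusts the weights of a model, while the losses depend only on what the models output.
The game between the outputs is often monotone, and hence well understood.
The game between the weights is the one that is actually played, and it is typically non-convex.

Sakos et al.\ \cite{SVMP} connected the two by means of \emph{preconditioned hidden gradient descent} (PHGD).
Their main result, Theorems 1--3 of \cite{SVMP}, says that PHGD essentially attains the rates of gradient descent in an ordinary monotone game.
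The proof expands each output coordinate to second order and squares the expansion, which produces terms of degree up to four in the stochastic gradient.
In the merely monotone case, it then introduces a projected auxiliary sequence, in the manner of \cite{NJLS}, to control the noise.
Since the rates are the familiar ones, it is natural to ask:
\begin{center}
\itshape
Can the convergence of PHGD be deduced\\ from a single first-order estimate?
\end{center}

The early work on hidden games concerned continuous-time dynamics, with non-convergence results in \cite{VFP19} and convergence results in \cite{VFP21,MSGP}.
After \cite{SVMP}, D'Orazio et al.\ \cite{DOr} identified PHGD with one Gauss--Newton step on a surrogate loss, and analyzed surrogate methods as biased gradient methods in the output space.
Theirs is the work closest to ours.
It treats strongly monotone problems under a descent condition on the surrogate, and in the stochastic case it gives convergence to a neighborhood of the solution.
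It also points out \cite[\S4.1]{DOr} that the proof of \cite[Lemma 4]{SVMP}, on which all three theorems rest, needs a bounded latent space, whereas the hypotheses on the Jacobian force that space to be unbounded.
More recent papers study other algorithms, for linear models \cite{DOr26} or with an extragradient step \cite{HYZCF}.
We know of no other proof of the three rates for PHGD.

\para{Our results \& techniques}
We regard the \emph{actual} displacement of the outputs as a stochastic gradient.
Writing it as an integral of the Jacobian shows at once that its second moment is bounded and that its bias is of the order of the step-size (Lemma~\ref{lem:step}).
The monotone rate then follows by summation by parts, and each strongly monotone rate by a short induction.

Our statements compare with those of \cite{SVMP} as follows.
Theorem~\ref{thm:mon} has the same algorithm, step-size, average, gap function and rate as \cite[Theorem 1]{SVMP}.
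It replaces the tacit requirement of a bounded latent space by the weaker requirement of a bounded set of latent equilibria.
We do not prove the printed version, which has neither requirement, because that version is false (Proposition~\ref{prop:slow}).
Theorems 2 and 3 of \cite{SVMP} are true as printed, but only because their hypotheses contradict each other (Remark~\ref{rem:hyp}).
Our Theorems~\ref{thm:strong} and~\ref{thm:exact} give the same rates under weaker assumptions on the gradients, which can be satisfied.

Most of the ingredients have precedents.
The preconditioner and the use of the squared latent distance as an energy come from \cite{MSGP,SVMP}.
Reading a step in the weights as a perturbed step in the outputs is an idea found in \cite{GLH,DOr}.
Our averaging step uses the ergodic certificate of Monteiro and Svaiter \cite{MS}, which was applied to stochastic problems in \cite{CLO}.
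Lemma~\ref{lem:onto} is a surjectivity criterion of Hadamard type (cf.\ \cite{Rab}), Lemma~\ref{lem:growth} is a variant of classical facts on monotone operators (cf.\ \cite{Roc}), and the induction for Theorem~\ref{thm:strong} is the usual proof of a case of Chung's lemma \cite{Chu}.
All of these are proved below.

\section{Problem setup and preliminaries}
\label{sec:setup}

We work in the model of \cite{SVMP}.
Each player $i=1,\dots,N$ chooses a \emph{control variable} $\theta_i\in\R^{m_i}$ and incurs a loss $\ell_i(\theta)$, where $\theta=(\theta_1,\dots,\theta_N)\in\R^m$.
A map is called \emph{Lipschitz smooth} if its derivative is Lipschitz continuous.

\begin{definition}
\label{def:hidden}
The game has a \emph{hidden structure} if $\ell_i=f_i\circ\chi$ for all $i$, where:
\begin{enumerate}
\item
$\chi(\theta)=(\chi_i(\theta_i))_i$, and each $\chi_i\colon\R^{m_i}\to\R^{d_i}$ is Lipschitz smooth, has no critical points, and has an image whose closure $\X_i$ is convex;
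\item
each $f_i$ is Lipschitz smooth on the \emph{latent space} $\X=\prod_i\X_i\subseteq\R^d$.
\end{enumerate}
\end{definition}

\begin{example}
\label{ex:basic}
Take one player, $\chi(\theta)=2\theta+\sin\theta$ and $f(x)=\sqrt{1+x^2}$.
The latent loss $f$ is convex, while $\ell=f\circ\chi$ is not.
\end{example}

Let $g=(\nabla_{x_i}f_i)_i$ and $v=(\nabla_{\theta_i}\ell_i)_i$, and let $\bJ$ be the Jacobian of $\chi$.
By the chain rule,
\begin{equation}
\label{eq:chain}
v(\theta)=\bJ(\theta)^{\top}g(\chi(\theta)).
\end{equation}
The game is \emph{hidden monotone} if
\begin{equation}
\label{eq:mon}
\ip{g(x')-g(x)}{x'-x}\ge\mu\norm{x'-x}^2\qquad\text{for all }x,x'\in\X
\end{equation}
holds with $\mu=0$, and \emph{hidden $\mu$-strongly monotone} if it holds with $\mu>0$.
The Nash equilibria of the latent game then form the set
\[
\X^*=\{x^*\in\X:\ip{g(x^*)}{x-x^*}\ge0\text{ for all }x\in\X\},
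\]
which, as in \cite{SVMP}, is assumed nonempty.

\para{Notation}
We fix $x^*\in\X^*$ and \emph{translate the latent space so that $x^*=0$}.
Thus $\ip{g(x)}{x}\ge\mu\norm{x}^2\ge0$ on $\X$.
Norms are Euclidean or operator norms, and $\beta$ and $\Lambda$ are Lipschitz constants of $\bJ$ and $g$.
The symbols $\lesssim$ and $O(\cdot)$ hide deterministic constants that do not depend on time.

\section{Stochastic gradients and preconditioning}
\label{sec:alg}

The players' feedback is described by the first assumption of \cite{SVMP}.

\begin{assumption}
\label{asm:loss}
For each $i$ we have $\ell_i(\theta)=\E[L_i(\theta;\omega)]$, where $L_i$ is measurable in $\omega$, is Lipschitz smooth in $\theta$ uniformly in $\omega$, and satisfies $\sup_\theta\E\norm{\nabla L_i(\theta;\omega)}^2\le M^2$.
\end{assumption}

Given an initial point $\theta_1$ and i.i.d.\ samples $\omega_t$, the players observe $V_t=(\nabla_{\theta_i}L_i(\theta_t;\omega_t))_i$ and update
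\begin{equation}
\label{eq:PHGD}
\tag{PHGD}
\theta_{t+1}=\theta_t-\gamma_t\bP_tV_t,
\qquad
\bP_t=(\bJ_t^{\top}\bJ_t)^{+},
\qquad
\bJ_t=\bJ(\theta_t),
\end{equation}
where $+$ denotes the Moore--Penrose inverse.
These matrices are block diagonal, so each player updates separately.
We write $x_t=\chi(\theta_t)$ and $\bar x_t=t^{-1}\sum_{s=1}^tx_s$, and we let $\E_t$ denote expectation conditional on $\omega_1,\dots,\omega_{t-1}$.

Under Assumption~\ref{asm:loss}, dominated convergence allows differentiation under the expectation.
Hence, with $B=\sqrt N M$, we have $\norm{v}\le B$ everywhere, and almost surely
\begin{equation}
\label{eq:oracle}
\E_t[V_t]=v(\theta_t),
\qquad
W_t:=\E_t\norm{V_t}^2\le B^2
\qquad\text{for all }t.
\end{equation}
Condition \eqref{eq:oracle} is weaker than Assumption~\ref{asm:loss}, since it concerns only the points that the algorithm visits.

\section{Convergence analysis and results}
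\label{sec:results}

We first recall how convergence is measured, and then state the three theorems and the lemmas behind them.
The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:theorems}.

\subsection{Merit functions}
For $\mathcal C\subseteq\X$, the restricted gap \cite{Nes} of a latent point $\hat x$ is
\[
\Gap_{\mathcal C}(\hat x)=\sup\nolimits_{p\in\mathcal C}\ip{g(p)}{\hat x-p}.
\]
We write $\Gap_r$ when $\mathcal C=\{p\in\X:\norm p\le r\}$.
The two criteria used in \cite{SVMP} are
\[
\Gap(\theta)=\Gap_{\X}(\chi(\theta))
\qquad\text{and}\qquad
\Err(\theta)=\tfrac12\norm{\chi(\theta)-x^*}^2 .
\]

\subsection{Convergence results}
The second assumption of \cite{SVMP} concerns the map $\chi$.

\begin{assumption}
\label{asm:map}
There are constants $0<\smin\le\smax<\infty$ such that, for every $\theta$, the eigenvalues of $\bJ(\theta)\bJ(\theta)^{\top}$ lie in $[\smin^2,\smax^2]$.
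\end{assumption}

This assumption determines the latent space, as the following sharpening of the observation in \cite[\S4.1]{DOr} shows.

\begin{lemma}
\label{lem:onto}
Under Assumption~\ref{asm:map}, $\chi$ maps onto $\R^d$, so $\X=\R^d$ and $\X^*=g^{-1}(0)$.
If Assumption~\ref{asm:loss} also holds, then $\norm{g}\le G:=B/\smin$ on $\R^d$.
\end{lemma}

In particular, the averaged control variable in the first theorem exists.

\begin{theorem}[Monotone case]
\label{thm:mon}
Consider a hidden monotone game with $\X^*$ bounded, and let Assumptions~\ref{asm:loss} and~\ref{asm:map} hold.
If \eqref{eq:PHGD} is run with $\gamma_t=\gamma/\sqrt t$ for any $\gamma>0$, then every choice of $\bar\theta_t\in\chi^{-1}(\bar x_t)$ satisfies
\[
\E[\Gap(\bar\theta_t)]=O(\log t/\sqrt t).
\]
\end{theorem}

Example~\ref{ex:basic} meets these hypotheses.
Under strong monotonicity, no averaging is needed.

\begin{theorem}[Strongly monotone case]
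\label{thm:strong}
Consider a hidden $\mu$-strongly monotone game, and let Assumption~\ref{asm:map} and condition \eqref{eq:oracle} hold.
If \eqref{eq:PHGD} is run with $\gamma_t=\gamma/(t+t_0)$, where $t_0\ge0$ and $\gamma>1/(2\mu)$, then
\[
\E[\Err(\theta_t)]=O(1/t).
\]
\end{theorem}

With exact gradients, the bound $B$ is needed only at the initial point.

\begin{theorem}[Strongly monotone case, exact gradients]
\label{thm:exact}
Consider a hidden $\mu$-strongly monotone game, let Assumption~\ref{asm:map} hold, and let $\norm{v(\theta_1)}\le B$.
There is $\gamma_{\max}\in(0,1/\mu]$, depending only on $\mu,\Lambda,\beta,\smin,\smax$ and $B$, such that \eqref{eq:PHGD} with $V_t=v(\theta_t)$ and $\gamma_t\equiv\gamma\in(0,\gamma_{\max})$ satisfies
\[
\Err(\theta_t)\le(1-\mu\gamma)^{t-1}\Err(\theta_1).
\]
\end{theorem}

\begin{remark}
\label{rem:hyp}
A bounded map on $\R^d$ cannot be strongly monotone.
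By Lemma~\ref{lem:onto}, no game therefore meets the hypotheses of \cite[Theorems 2 and 3]{SVMP}, which include Assumption~\ref{asm:loss}.
This is why we keep only consequences of that assumption.
The one in Theorem~\ref{thm:exact} always holds for some $B$.
The one in Theorem~\ref{thm:strong} holds, for instance, when the noise is bounded and $t_0$ is large (Remark~\ref{rem:noise}).
\end{remark}

\begin{remark}
Theorem 2 of \cite{SVMP} has $t_0=0$.
It is printed with the condition $\gamma>\mu$, but its proof uses $\gamma>1/(2\mu)$, as we do.
The printed condition does not suffice under \eqref{eq:oracle}: for $\chi=\mathrm{id}$, $g(x)=x/4$, $\gamma=1$, $x_1\ne0$ and exact gradients, $\Err(\theta_t)$ is of order $t^{-1/2}$.
\end{remark}

All three theorems rest on the next lemma.
It says that the latent iterates perform stochastic gradient descent with a small bias.

\begin{lemma}[The latent step]
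\label{lem:step}
Let Assumption~\ref{asm:map} hold, and suppose that $\E_t[V_t]=v(\theta_t)$ and $W_t<\infty$.
Define $Y_t$ by $x_{t+1}=x_t-\gamma_tY_t$, and put $\kappa=\max\{\smax^2,\beta\}/\smin^4$.
Then
\begin{equation}
\label{eq:moments}
\E_t\norm{Y_t}^2\le\kappa W_t,
\qquad
\norm{\E_t[Y_t]-g(x_t)}\le\tfrac12\kappa\gamma_tW_t,
\end{equation}
and consequently
\begin{equation}
\label{eq:energy}
\E_t\norm{x_{t+1}}^2\le\norm{x_t}^2-2\gamma_t\ip{g(x_t)}{x_t}+\kappa\gamma_t^2W_t\,(1+\norm{x_t}).
\end{equation}
\end{lemma}

For Theorem~\ref{thm:mon} we use two more facts.
The first takes the place of the auxiliary sequence in \cite{SVMP}, and the second takes the place of the bounded latent space.

\begin{lemma}[Averaging]
\label{lem:avg}
Let $g$ be monotone, let Assumption~\ref{asm:map} and \eqref{eq:oracle} hold, and let $\gamma_t=\gamma/\sqrt t$.
Then $A_t:=1+\max_{s\le t+1}\E\norm{x_s}^2$ is finite and, uniformly over random radii $r\ge0$,
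\[
\E[\Gap_r(\bar x_t)]\lesssim\bigl(A_t+\E[r^2]\bigr)/\sqrt t .
\]
\end{lemma}

\begin{lemma}[Growth]
\label{lem:growth}
Let $g\colon\R^d\to\R^d$ be continuous and monotone, with $\norm g\le G$, $g(0)=0$ and $g^{-1}(0)$ bounded.
Then there is $K>0$ such that $\norm x\le K(1+\ip{g(x)}{x})$ for all $x$.
\end{lemma}

\begin{remark}
One can instead keep a bounded latent space, as in the proof in \cite{SVMP}, and avoid the conflict with Lemma~\ref{lem:onto} by imposing the lower bound of Assumption~\ref{asm:map} only at the iterates.
The proofs of Lemmas~\ref{lem:step} and~\ref{lem:avg} use it nowhere else.
Those two lemmas are then the whole argument: with $r=\operatorname{diam}\X$, they give $\E[\Gap_\X(\bar x_t)]=O(1/\sqrt t)$, without the logarithm.
\end{remark}

\section{Games with an unbounded set of equilibria}
\label{sec:example}

The boundedness hypothesis in Theorem~\ref{thm:mon} cannot be dropped, even in the absence of noise and of any reparametrization.

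\begin{proposition}
\label{prop:slow}
For each integer $k\ge3$ there is a monotone two-player zero-sum game on $\R^2$, with $\chi=\mathrm{id}$ and $\X^*\neq\varnothing$, that satisfies Assumptions~\ref{asm:loss} and~\ref{asm:map} and has the following property.
For every $\gamma>0$, there are an initial point and a constant $c>0$ such that \eqref{eq:PHGD}, with exact gradients and $\gamma_t=\gamma/\sqrt t$, satisfies $\Gap(\bar\theta_t)\ge c\,t^{-1/k}$ for all $t$.
\end{proposition}

In this game, constructed in Appendix~\ref{app:example}, the first player's loss is very flat along the trajectory, but its curvature is of order one at distant test points.

\begin{remark}
On a bounded test set $\mathcal C$, a rate survives with no hypothesis on the size of $\X^*$.
Indeed, \eqref{eq:energy} shows that $\alpha_t=(1+\E\norm{x_t}^2)^{1/2}$ satisfies $\alpha_{t+1}^2\le\alpha_t^2+2\kappa B^2\gamma_t^2\alpha_t$, so $\alpha_{t+1}\le\alpha_t+\kappa B^2\gamma_t^2$.
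For $\gamma_t=\gamma/\sqrt t$ this gives $A_t=O(\log^2t)$, and Lemma~\ref{lem:avg} yields $\E[\Gap_{\mathcal C}(\bar x_t)]=O(\log^2t/\sqrt t)$.
\end{remark}

\section{Conclusion}

Seen from the latent space, PHGD is stochastic gradient descent with a bias proportional to the step-size, and its three convergence rates follow from this fact by elementary arguments.
Assumption~\ref{asm:map} remains restrictive: by Lemma~\ref{lem:onto}, it excludes sigmoid and softmax outputs.
To cover them, one would have to control the degeneration of the Jacobian along the trajectory, which we have not attempted.

\appendix
\numberwithin{equation}{section}

\section{Auxiliary results from Section~\ref{sec:results}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:onto}]
Given $x\in\R^d$, let $\theta$ minimize the coercive function
$\norm{\chi(\theta)-x}+\smin(1+\norm\theta^2)^{1/2}$.
If $\chi(\theta)\ne x$, the gradient of the first term has norm at least $\smin$, and that of the second has norm less than $\smin$, so they cannot cancel.
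Hence $\chi(\theta)=x$.
Thus $\X=\R^d$, which gives $\X^*=g^{-1}(0)$.
Under Assumption~\ref{asm:loss}, \eqref{eq:chain} yields $\smin\norm{g(x)}\le\norm{v(\theta)}\le B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Since $\bJ_t$ has full row rank, its singular value decomposition gives $\bJ_t\bP_t\bJ_t^{\top}=\mathbf I$ and $\norm{\bP_t}\le\smin^{-2}$.
By \eqref{eq:chain}, the vector $h=\bP_tV_t$ therefore satisfies $\E_t[\bJ_th]=g(x_t)$ and $\E_t\norm h^2\le W_t/\smin^4$.
By the fundamental theorem of calculus,
\begin{equation}
\label{eq:ftc}
Y_t=\int_0^1\bJ(\theta_t-\lambda\gamma_th)\,h\,d\lambda,
\quad\text{so}\quad
\norm{Y_t}\le\smax\norm h,
\quad
\norm{Y_t-\bJ_th}\le\tfrac12\beta\gamma_t\norm h^2 .
\end{equation}
Taking conditional expectations gives \eqref{eq:moments}.
To obtain \eqref{eq:energy}, insert \eqref{eq:moments} into
\[
\E_t\norm{x_{t+1}}^2=\norm{x_t}^2-2\gamma_t\ip{\E_t[Y_t]}{x_t}+\gamma_t^2\,\E_t\norm{Y_t}^2 .\qedhere
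\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Each $Y_s$ is square integrable by \eqref{eq:moments}, so $A_t<\infty$.
By monotonicity, $\ip{g(p)}{x_s-p}\le\ip{g(x_s)}{x_s-p}$.
Summing over $s$ and maximizing over $\norm p\le r$, we get
\begin{equation}
\label{eq:split}
t\,\Gap_r(\bar x_t)\le\sum_{s=1}^t\ip{g(x_s)}{x_s}+r\,\Bigl\lVert\sum_{s=1}^tg(x_s)\Bigr\rVert .
\end{equation}
We bound both sums by summation by parts.
For elements $z_s$ of any normed space,
\begin{equation}
\label{eq:abel}
\Bigl\lVert\sum_{s=1}^t\frac{z_s-z_{s+1}}{\gamma_s}\Bigr\rVert
=\frac1\gamma\Bigl\lVert\sum_{s=1}^t(\sqrt s-\sqrt{s-1})(z_s-z_{t+1})\Bigr\rVert
\le\frac{2\sqrt t}{\gamma}\max_{s\le t+1}\norm{z_s}.
\end{equation}
For the first sum, divide \eqref{eq:energy} by $\gamma_s$, take expectations, and use \eqref{eq:abel} with $z_s=\E\norm{x_s}^2$.
Since $1+\E\norm{x_s}\le2A_t$ and $\sum_{s\le t}\gamma_s\le2\gamma\sqrt t$, this gives $\sum_{s\le t}\E\ip{g(x_s)}{x_s}\lesssim A_t\sqrt t$.

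For the second sum, write
\[
\sum_{s=1}^tg(x_s)=\sum_{s=1}^tY_s-\sum_{s=1}^t\bigl(Y_s-\E_s[Y_s]\bigr)-\sum_{s=1}^t\bigl(\E_s[Y_s]-g(x_s)\bigr).
\]
In the $L^2$ norm, the first term is $O(\sqrt{tA_t})$, by \eqref{eq:abel} with $z_s=x_s$.
The other two are $O(\sqrt t)$ by \eqref{eq:moments}: one is a sum of martingale differences with bounded second moments, and the other has summands of size $O(\gamma_s)$.
By the Cauchy--Schwarz inequality, the expectation of the right side of \eqref{eq:split} is thus at most a constant times
\[
A_t\sqrt t+\sqrt{tA_t\,\E[r^2]}\le2\sqrt t\,\bigl(A_t+\E[r^2]\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Choose $R$ such that all zeros of $g$ have norm less than $R$.
The function $\Gap_{2R}$ is finite and convex, hence continuous, and it vanishes at $0$.
It is positive on the sphere $\norm x=R$, as the test point $p=x-\varepsilon g(x)$ shows for small $\varepsilon>0$.
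Let $\delta>0$ be its minimum on that sphere.
For $\norm x\ge R$, convexity and then monotonicity give
\[
\delta\norm x/R\le\Gap_{2R}(x)\le\max_{\norm p\le2R}\ip{g(x)}{x-p}\le\ip{g(x)}{x}+2RG .
\]
For $\norm x\le R$, the claim holds with any $K\ge R$, because $\ip{g(x)}x\ge0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:mon}--\ref{thm:exact}}
\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
By Lemma~\ref{lem:onto}, Lemma~\ref{lem:growth} applies.
Using it to bound the last factor of \eqref{eq:energy}, we find
\[
\E_t\norm{x_{t+1}}^2\le\norm{x_t}^2-\gamma_t(2-\kappa B^2K\gamma_t)\ip{g(x_t)}{x_t}+\kappa B^2(1+K)\gamma^2/t .
\]
Once $\kappa B^2K\gamma_t\le2$, the middle term can be discarded, so $A_t=O(\log t)$.

The test point $p=0$ contributes $0$ to the gap, so only those $p$ with $\ip{g(p)}{\bar x_t-p}\ge0$ matter.
Such points satisfy $\ip{g(p)}p\le G\norm{\bar x_t}$, and hence $\norm p\le r:=K(1+G\norm{\bar x_t})$ by Lemma~\ref{lem:growth}.
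Thus $\Gap(\bar\theta_t)=\Gap_r(\bar x_t)$ with $\E[r^2]\lesssim A_t$, and Lemma~\ref{lem:avg} gives the result.
\end{proof}

In the strongly monotone case, \eqref{eq:chain} and $\ip{g(x)}x\ge\mu\norm x^2$ give $\norm{v(\theta_t)}\ge\mu\smin\norm{x_t}$.
Hence
\begin{equation}
\label{eq:radius}
\norm{v(\theta_t)}\le B\quad\Longrightarrow\quad\norm{x_t}\le D:=B/(\mu\smin).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By \eqref{eq:oracle}, Jensen's inequality and \eqref{eq:radius}, we have $\norm{x_t}\le D$ for all $t$.
Put $a_t=\E\norm{x_t}^2$, $n=t+t_0$, $c=2\mu\gamma>1$ and $C=\kappa\gamma^2B^2(1+D)$.
Then \eqref{eq:energy} gives
\[
a_{t+1}\le(1-c/n)\,a_t+C/n^2 .
\]
Choose $Q\ge C/(c-1)$ such that $a_t\le Q/n$ at the first time with $n\ge c$.
This bound persists by induction, since it implies $a_{t+1}\le Q/n-Q/n^2\le Q/(n+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
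Put $\gamma_{\max}=\mu/[\kappa\smax^2\Lambda^2(1+D)]$.
This is at most $1/\mu$, because $\kappa\smax^2\ge1$ and $\Lambda\ge\mu$.
By Lemma~\ref{lem:onto} we have $g(0)=0$, so $W_t=\norm{v(\theta_t)}^2\le\smax^2\Lambda^2\norm{x_t}^2$.
Whenever $\norm{x_t}\le D$, \eqref{eq:energy} therefore gives
\[
\norm{x_{t+1}}^2\le\bigl(1-2\mu\gamma+\mu\gamma^2/\gamma_{\max}\bigr)\norm{x_t}^2\le(1-\mu\gamma)\norm{x_t}^2 .
\]
Since $\norm{x_1}\le D$ by \eqref{eq:radius}, this holds for all $t$ by induction.
\end{proof}

\begin{remark}
\label{rem:noise}
We check that the hypotheses of Theorem~\ref{thm:strong} can be met in every hidden strongly monotone game that satisfies Assumption~\ref{asm:map}.
Let $V_t$ be unbiased with $\norm{V_t-v(\theta_t)}\le\nu$ almost surely.
Put $R_0=\nu/(\mu\smin)$ and fix $R>\max\{R_0,\norm{x_1}\}$.
If $\norm{x_t}\le R$, then $\norm{V_t}\le B:=\smax\Lambda R+\nu$.
Since $\norm{\bJ_t\bP_t}\le1/\smin$, \eqref{eq:ftc} then gives $\norm{Y_t}=O(1)$ and $\norm{Y_t-g(x_t)}\le\mu R_0+O(\gamma_t)$, with constants independent of $t_0$.
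Expanding the square and using $2R_0\norm{x_t}\le R_0^2+\norm{x_t}^2$, we get
\[
\norm{x_{t+1}}^2\le(1-\mu\gamma_t)\norm{x_t}^2+\mu\gamma_t\bigl(R_0^2+O(\gamma_t)\bigr).
\]
For large $t_0$, the right side is at most $R^2$, and \eqref{eq:oracle} follows by induction.
\end{remark}

\section{Omitted proof from Section~\ref{sec:example}}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
\emph{The game.}
For $u\in\R$ and $z\ge1$, let
\[
H(u,z)=\int_0^{|u|}\min\{1,\,w,\,zw^{k+1}\}\,dw .
\]
The integrand is nonnegative, nondecreasing in $w$ and concave in $z$, so $H$ is convex in $u$ and concave in $z$.
Its partial derivatives are
\[
\partial_uH=\sgn(u)\min\{1,\,|u|,\,z|u|^{k+1}\},
\qquad
\partial_zH=\frac{\min\{|u|,\,z^{-1/k}\}^{k+2}}{k+2}.
\]
Both are bounded by $1$ and Lipschitz on $\R\times[1,\infty)$.
For the first, note that $z|u|^{k+1}$ attains the minimum only where $z|u|^k\le1$, and there its partial derivatives are at most $k+1$ in absolute value.

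Let $\zeta(y)=1+\max\{y,0\}^2/4$ for $y\le2$, and $\zeta(y)=y$ for $y\ge2$.
This function is convex and at least $1$, and its derivative is bounded and Lipschitz.
Set
\[
F(u,y)=H(u,\zeta(y))-\zeta(y)+y .
\]
Then $\nabla F$ is bounded and Lipschitz, and $F$ is convex in $u$.
It is concave in $y$, because $z\mapsto H(u,z)-z$ is concave and decreasing.

Let the first player choose $u$ with loss $F$, let the second choose $y$ with loss $-F$, and let $\chi=\mathrm{id}$.
The field $g=(\partial_uF,-\partial_yF)$ is monotone, and Assumptions~\ref{asm:loss} and~\ref{asm:map} hold with $L_i=\ell_i$.
Moreover,
\begin{equation}
\label{eq:field}
g(u,y)=\Bigl(yu^{k+1},\,-\frac{u^{k+2}}{k+2}\Bigr)
\qquad\text{if }u\ge0,\ y\ge2,\ yu^k\le1 .
\end{equation}
In particular, $\X^*$ contains $\{0\}\times[2,\infty)$.

\smallskip
\emph{The trajectory.}
Start from $y_1=2$ and $u_1>0$ with $6k\max\{1,\gamma\}u_1^k\le1$.
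We claim that $0<u_t\le u_1$, $y_t\ge2$ and $u_t+y_t\le3$ for all $t$.
This holds at $t=1$.
If it holds at time $t$, then \eqref{eq:field} applies, $\varepsilon_t:=\gamma_ty_tu_t^k\le1/(2k)$, and
\[
u_{t+1}=(1-\varepsilon_t)u_t,
\qquad
0\le y_{t+1}-y_t=\frac{\gamma_tu_t^{k+2}}{k+2}\le\varepsilon_tu_t ,
\]
which proves the claim.
Since $(1-\varepsilon_t)^{-k}\le(1-k\varepsilon_t)^{-1}\le1+2k\varepsilon_t$, we also have $u_{t+1}^{-k}\le u_t^{-k}+6k\gamma_t$.
Hence $u_t^{-k}\le u_1^{-k}+12k\gamma\sqrt t$.

\smallskip
\emph{The gap.}
Let $(\bar u,\bar y)$ be any convex combination of the first $t$ iterates, so that $u_t\le\bar u\le u_1$ and $\bar y\le3$.
Put $w=\bar u/2$ and $p=(w,w^{-k})$.
Then $w^{-k}\ge6k>\bar y$, and \eqref{eq:field} applies at $p$.
It gives
\[
\Gap_\X(\bar u,\bar y)\ge\ip{g(p)}{(\bar u,\bar y)-p}
=w^2+\frac{w^{k+2}}{k+2}\,(w^{-k}-\bar y)
\ge\frac{u_t^2}{4}\ge c\,t^{-1/k},
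\]
with $c=\frac14(u_1^{-k}+12k\gamma)^{-2/k}$.
This covers both the uniform average in the statement of \cite[Theorem 1]{SVMP} and the step-size-weighted average used in its proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLO}
Y.~Chen, G.~Lan, and Y.~Ouyang.
Accelerated schemes for a class of variational inequalities.
\emph{Mathematical Programming}, 165:113--149, 2017.

\bibitem{Chu}
K.~L. Chung.
On a stochastic approximation method.
\emph{Annals of Mathematical Statistics}, 25:463--483, 1954.

\bibitem{DOr}
R.~D'Orazio, D.~Vucetic, Z.~Liu, J.~L. Kim, I.~Mitliagkas, and G.~Gidel.
Solving hidden monotone variational inequalities with surrogate losses.
In \emph{ICLR}, 2025. arXiv:2411.05228.

\bibitem{DOr26}
R.~D'Orazio et al.
Surrogate loss gradient descent in variational inequalities with linear approximation.
arXiv:2612.06909, 2026.

\bibitem{GLH}
U.~Ghai, Z.~Lu, and E.~Hazan.
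Non-convex online learning via algorithmic equivalence.
In \emph{NeurIPS}, 2022. arXiv:2205.15235.

\bibitem{HYZCF}
B.~Hudson, R.~Yao, K.~Zhang, L.~Charlin, and E.~Frejinger.
Learning to solve non-potential variational inequalities with amortized extragradient.
arXiv:2612.02714, 2026.

\bibitem{MSGP}
A.~Mladenovic, I.~Sakos, G.~Gidel, and G.~Piliouras.
Generalized natural gradient flows in hidden convex-concave games and GANs.
In \emph{ICLR}, 2022.

\bibitem{MS}
R.~D.~C. Monteiro and B.~F. Svaiter.
On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean.
\emph{SIAM Journal on Optimization}, 20:2755--2787, 2010.

\bibitem{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

\bibitem{Nes}
Y.~Nesterov.
Dual extrapolation and its applications to solving variational inequalities and related problems.
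\emph{Mathematical Programming}, 109:319--344, 2007.

\bibitem{Rab}
P.~J. Rabier.
Global surjectivity of submersions via contractibility of the fibers.
\emph{Transactions of the American Mathematical Society}, 347:3405--3422, 1995.

\bibitem{Roc}
R.~T. Rockafellar.
Local boundedness of nonlinear, monotone operators.
\emph{Michigan Mathematical Journal}, 16:397--407, 1969.

\bibitem{SVMP}
I.~Sakos, E.~V. Vlatakis-Gkaragkounis, P.~Mertikopoulos, and G.~Piliouras.
Exploiting hidden structures in non-convex games for convergence to Nash equilibrium.
In \emph{NeurIPS}, 2023. arXiv:2312.16609.

\bibitem{VFP19}
E.~V. Vlatakis-Gkaragkounis, L.~Flokas, and G.~Piliouras.
Poincar\'e recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games.
In \emph{NeurIPS}, 2019.

\bibitem{VFP21}
E.~V. Vlatakis-Gkaragkounis, L.~Flokas, and G.~Piliouras.
Solving min-max optimization with hidden structure via gradient descent ascent.
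In \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
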